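\documentclass[11pt,a4paper]{amsart}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{discussion}{Discussion}

\newcommand{\eps}{\varepsilon}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\DeclareMathOperator{\E}{\mathbf{E}}
\DeclareMathOperator{\err}{err}

\title{Private Learning on Trust Graphs without an Honest Majority}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In a robust trust graph, each user requires differential privacy whenever a prescribed number of its neighbors are honest. Special cases include the local model, the multi-server model, and $n$ users facing any $t$ corruptions. We ask how well a class of $d$ hypotheses can be learned with unlimited interaction but no computational assumptions. An honest majority can learn from $O(\log d)$ examples. Without one, exponentially larger lower bounds were known for non-interactive protocols, leaving open whether interaction removes the gap. We show that it does not: for every $t\ge n/2$, the optimal excess error under $(\eps,\delta)$-privacy with small $\delta$ is $\widetilde\Theta\big(\min\{1,\,n^{-1/2}+\sqrt{d/(\eps^2n(n-t))}\}\big)$, and two rounds attain it. We also determine the error, up to logarithms, for multi-server protocols and for regular graphs of at least logarithmic degree with mostly dishonest neighborhoods. The upper bounds come from a fractional domination program. The lower bounds use its packing dual, together with a cut of the network that is chosen according to the users' labels. They apply to improper learners and to shuffle protocols with any number of rounds.
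\end{abstract}
\maketitle

\section{Introduction}

Suppose that each of $n$ users holds one labeled example, drawn independently from an unknown distribution. They want a classifier whose error is within $\alpha$ of the best of $d$ given hypotheses, and they want to find it with differential privacy. If they all trust one curator, then $n=O\big(\frac{\log d}{\alpha^2}+\frac{\log d}{\alpha\eps}\big)$ is enough~\cite{KLNRS11}. If nobody trusts anybody, which is the \emph{local model}, then $n$ must grow linearly in $d$~\cite{Ull18,DR19}.

Many deployments lie between these extremes. A user may believe that one of two servers is honest, or that a third of the other users are. The \emph{robust trust graphs} of Ghazi, Kumar, Manurangsi and Wang~\cite{GKMW25} capture such assumptions. The parties are the vertices of a graph $G$, and user $v$ must be protected whenever $v$ and at least $h_v$ of its neighbors are honest. We call a set consisting of $v$ and $h_v$ neighbors a \emph{trust set} of $v$.

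There are two standard ways to emulate a curator. One assumes an honest majority~\cite{BGW88}, and the other assumes a computationally bounded adversary~\cite{GMW87}. With neither assumption, the parties can still add numbers securely. If a constant fraction of them are honest, this estimates all $d$ error rates from $\widetilde O(\sqrt d)$ examples. Cheu and Ullman~\cite{CU21} showed that one-round robust shuffle protocols cannot select among $d$ options with fewer. Cheu and Yan~\cite{CY23} proved exponential separations from the central model for non-interactive multi-server protocols. They concluded that matching a curator takes interaction, computational privacy, or both. This leaves open whether interaction alone is enough.

We prove that it is not, and we determine the optimal error. Let $\F$ be the collection of all trust sets, and let $\alpha^*(\F)$ be the best excess error achievable with $(\eps,\delta)$-privacy for all classes of size at most $d$. Throughout, $d\ge2$, $\eps,\delta\in(0,1)$ and
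\[
\lambda=d/\eps^2 .
\]
A \emph{fractional packing} puts nonnegative weights on the trust sets so that each party is covered by total weight at most one. Let $z_v$ be the total weight on the trust sets of user $v$. We define the \emph{effective sample size}
\[
N(\F)=\min_{z}\ \sum_{v}\frac{1}{1+\lambda z_v},
\]
where $z$ ranges over fractional packings. Our algorithmic result is the following.

\begin{theorem}\label{thm:upper}
For every $\F$, a two-round protocol achieves
\[
\alpha^*(\F)\le 4\sqrt{\frac{\ln(20d)\ln(2/\delta)}{N(\F)}} .
\]
\end{theorem}

Our main contribution is a lower bound for protocols with any number of rounds. The usual approach to a dishonest majority merges the parties into two blocks and studies the resulting two-party protocol. With identically distributed data and a fixed cut this fails, because either block has enough examples to learn alone. However, privacy holds across many cuts at once, so the analysis may choose the cut after seeing the labels. We put the informative positive examples on one side and the negative ones on the other. We then show that finding one good hypothesis forces the messages across this cut to carry information about all $d$ hypotheses.

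The property of $\F$ that we need is the following. A \emph{packing} is a set $I$ of users together with pairwise disjoint trust sets $(F_v)_{v\in I}$. It \emph{respects} a set $L$ of parties if each $F_v$ lies either inside $L$ or outside $L$.

\begin{definition}\label{def:sep}
In a \emph{random marking} $(A,B)$, each user independently joins $A$ with probability $1/20$, joins $B$ with probability $1/20$, and otherwise joins neither. Given numbers $q_v\in[0,1]$, call $(A,B)$ \emph{good} if there exist
\begin{itemize}
\item a set $L$ of parties with $A\subseteq L$ and $B\cap L=\varnothing$, and
\item a random packing $I$ respecting $L$ with $\Pr[v\in I]\ge q_v$ for all $v\in A\cup B$.
\end{itemize}
We say that $\F$ is \emph{$q$-separable} if a random marking is good with probability at least $1/2$.
\end{definition}

In all lower bounds we assume $\delta\le\eps^2/d$. Since $\alpha^*$ is nondecreasing in $d$, for larger $\delta\le\eps^2/2$ they hold with $d$ replaced by $\lfloor\eps^2/\delta\rfloor$.

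\begin{theorem}\label{thm:meta}
If $\F$ is $q$-separable, then
\[
\alpha^*(\F)\ge\min\Big\{\frac1{80},\ \frac{1}{1200}\Big(\sum_v\frac1{1+\lambda q_v}\Big)^{-1/2}\Big\}.
\]
\end{theorem}

Rounding a fractional packing turns this into a bound for general graphs. We write $(G,h)$ for the trust sets defined by $G$ and $h=(h_v)_v$.

\begin{theorem}\label{thm:graph}
Let $\eta\in(0,1/2)$, and let $0\le g_v\le\deg(v)$ be integers. Suppose that every user $v$ with $h_v>0$ satisfies $g_v\ge2\eta^{-2}\ln(8n)$ and $h_v\le(\frac12-\eta)g_v$. Then
\[
\alpha^*(G,h)=\Omega\Big(\min\Big\{1,\sqrt{\eta/N(G,g)}\Big\}\Big).
\]
\end{theorem}

Thus, up to logarithms, unlimited interaction is worth no more than roughly doubling the number of honest neighbors. In the standard models even this slack disappears. Below, $\widetilde\Theta$ hides factors polylogarithmic in $d$, $n$ and $1/\delta$.

\begin{corollary}\label{cor:threshold}
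If any $t$ of the $n$ users may be corrupted, where $n/2\le t<n$, then
\[
\alpha^*=\widetilde\Theta\Big(\min\Big\{1,\ \frac1{\sqrt n}+\frac1\eps\sqrt{\frac{d}{n(n-t)}}\Big\}\Big).
\]
\end{corollary}

For small constant $\alpha$ and $\eps$, the number of users needed therefore jumps from $O(\log d)$ to $\widetilde\Theta(\sqrt d)$ exactly when the honest majority is lost.

\begin{corollary}\label{cor:servers}
Suppose there are also $k\le n$ servers without data, and any $t$ servers may be corrupted together with any set of users, where $k/2\le t<k$. Then
\[
\alpha^*=\widetilde\Theta\Big(\min\Big\{1,\ \frac1{\sqrt n}+\frac{1}{\eps n}\sqrt{\frac{dk}{k-t}}\Big\}\Big).
\]
The lower bound $\Omega(\min\{1,\sqrt d/(\eps n)\})$ holds even if at most $\lceil n/2\rceil$ users may be corrupted.
\end{corollary}

\subsection*{Comparison with previous results}

Table~\ref{tab} states the bounds as numbers of users, omitting the non-private term $\widetilde\Theta(1/\alpha^2)$.

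\begin{table}[htbp]
\caption{Users needed for small excess error $\alpha$ with $d$ hypotheses}\label{tab}
\small
\begin{tabular}{p{4.7cm}p{5.8cm}p{3.8cm}}
\toprule
Honest parties & Previous lower bounds & This work (any rounds)\\
\midrule
A constant fraction of the users, at most one half & $\Omega(\sqrt d/(\alpha\eps))$ for one-round robust shuffle protocols \cite{CU21} & $\widetilde\Theta(\sqrt d/(\alpha\eps))$\\
\addlinespace
Any $s\le n/2$ users & Linear in $d$ for $s=1$ \cite{Ull18,DR19} & $\widetilde\Theta(d/(s\alpha^2\eps^2))$\\
\addlinespace
One of two servers & For non-interactive protocols \cite{CY23} & $\widetilde\Theta(\sqrt d/(\alpha\eps))$\\
\addlinespace
$h_v$ neighbors of each user $v$ & For summation \cite{GKMW25} & Theorems~\ref{thm:upper} and~\ref{thm:graph}\\
\bottomrule
\end{tabular}
\end{table}

\begin{discussion}
For fully interactive protocols in the first and third rows, we know of no earlier lower bound for this task beyond the logarithmic one of the central model. With oblivious transfer, $O(\log d)$ users suffice against bounded adversaries~\cite{GMW87,KLNRS11}. So, under that assumption, our results separate computational from information-theoretic privacy exponentially for learning from i.i.d.\ data. Our bounds concern the worst class of size $d$, and our hard class is essentially decision stumps. We do not extend the non-interactive lower bounds for parities.
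\end{discussion}

\subsection*{Related Work}

Distributed noise generation goes back to~\cite{DKMMN06}, and the multi-server model was formulated in~\cite{Ste20}. Limits on multiparty summation appear in~\cite{BNO08,CSS12}. With an honest majority, two shuffle rounds emulate a curator~\cite{BHNS20}. A sharp change at $t=n/2$ is classical for the exact secure computation of Boolean functions~\cite{CK91}. McGregor et al.~\cite{MMPRTV10} connected two-party privacy with information complexity and separated computational from statistical privacy, for tasks in which the split of the data is part of the problem.

Our proofs use several known ideas. The cut-and-paste identity, and its use along a path of nearly equal inputs, come from the $\ell_\infty$ lower bound of Bar-Yossef, Jayram, Kumar and Sivakumar~\cite{BJKS04}. The identity was brought to distributed and locally private estimation in~\cite{BGMNW16,DR19}. Giving the positive and negative examples to different players is familiar in the communication complexity of learning~\cite{KLMY19}. Bounds on the trace of the Fisher information under privacy appear in~\cite{BCO20,CCV24}.

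Using a fractional domination program for the algorithm and rounding its packing dual for the lower bound appears in~\cite{CHLZ21} for bandits with graph feedback, and in~\cite{GKMW25} for private summation. Our protocol is a weighted Gaussian version of the one in~\cite{GKMW25}. Our rounding adapts their Theorem~11 so that the packing respects a cut.

Section~\ref{sec:pre} defines the model. Sections~\ref{sec:alg} and~\ref{sec:analysis} give the protocol and prove Theorem~\ref{thm:upper}. Section~\ref{sec:lb} deduces the other lower bounds from Theorem~\ref{thm:meta}, which is proved in Section~\ref{sec:meta}. Section~\ref{sec:ext} treats realizable data and shufflers.

\section{Preliminaries}\label{sec:pre}

\subsection{Trust Graphs}

Let $V$ be a finite set of \emph{parties}, and let $U\subseteq V$ be the $n$ \emph{users}, who hold data. A \emph{trust structure} $\F=(\F_v)_{v\in U}$ gives each user $v$ a nonempty family $\F_v$ of subsets of $V$, each containing $v$. For a graph $G$ on $V$ and integers $0\le h_v\le\deg(v)$, the structure $(G,h)$ lets $\F_v$ consist of all sets formed by $v$ and exactly $h_v$ of its neighbors. This is the model of~\cite{GKMW25} with $\deg(v)-h_v$ compromised neighbors.

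For a probability vector $w$ on $U$, consider the weighted domination program
\begin{equation}\tag{$\mathcal P$}\label{eq:P}
\tau(w)=\min\Big\{\sum_{i\in V}y_i\ :\ y\ge0,\quad \sum_{i\in F}y_i\ge w_v^2\ \text{ for all }v\in U,\ F\in\F_v\Big\}.
\end{equation}
Its dual has a variable $z_{v,F}$ for each constraint. With $z_v=\sum_{F\in\F_v}z_{v,F}$, strong duality gives
\begin{equation}\tag{$\mathcal D$}\label{eq:D}
\tau(w)=\max\Big\{\sum_{v\in U}z_vw_v^2\ :\ z\ge0,\quad \sum_{(v,F):\,i\in F}z_{v,F}\le1\ \text{ for all }i\in V\Big\}.
\end{equation}
The feasible points of~\eqref{eq:D} are the fractional packings. They satisfy $z_v\le1$.

\subsection{Private Learning}

Each party has independent private coins. A protocol runs for a finite number of rounds. In each round, every party may send a private message to every other party and may broadcast. Messages may be real vectors, and computation is unrestricted. The output is a function of the broadcasts. All parties follow the protocol, which only strengthens the lower bounds.

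The \emph{view} of a set of parties consists of their inputs and coins, the messages they send or receive, and all broadcasts. A protocol is \emph{private on $\F$} if, for every $v\in U$, every $F\in\F_v$, every two inputs $x,x'$ that differ only at $v$, and every event $\mathcal E$,
\[
\Pr\nolimits_x[\text{view of }V\setminus F\in\mathcal E]\le e^\eps\Pr\nolimits_{x'}[\text{view of }V\setminus F\in\mathcal E]+\delta .
\]

Let $\mathcal C$ be a class of $\{\pm1\}$-valued functions on a finite domain. For a distribution $P$ of labeled examples, $\err_P(f)$ is the probability that $f$ mislabels an example. A protocol \emph{learns $\mathcal C$ with excess error $\alpha$} if, for every $P$, when each user holds one independent example from $P$, the output is a classifier $f$ satisfying
\[
\err_P(f)\le\min_{f'\in\mathcal C}\err_P(f')+\alpha
\]
with probability at least $9/10$. We do not require $f\in\mathcal C$. Then $\alpha^*(\F)$ is the infimum of all $\alpha>0$ such that every class of size at most $d$ can be learned with excess error $\alpha$ privately on $\F$.

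We use the Gaussian mechanism~\cite[Theorem~A.1]{DR14}. If a vector changes by at most $\Delta$ in Euclidean norm when one input changes, then adding independent Gaussian noise of variance at least $2\Delta^2\ln(2/\delta)/\eps^2$ to each coordinate is $(\eps,\delta)$-differentially private in that input.

\subsection{Information Theory}

The Hellinger distance between two densities is given by $H^2(p,p')=\int(\sqrt p-\sqrt{p'})^2=2-2\int\sqrt{pp'}$. The total variation distance is at most $H$.

For $L\subseteq V$, let $\Pi_L$ be the list of all broadcasts and all messages between $L$ and $V\setminus L$. The next two lemmas are standard~\cite{BJKS04}.

\begin{lemma}\label{lem:cut}
Let $Z$ and $Z'$ be independent random variables that determine the inputs and coins of $L$ and of $V\setminus L$, respectively. Then $Z$ and $Z'$ are independent given $\Pi_L$.
\end{lemma}
\begin{proof}
Suppose they are independent given a prefix $T$ of $\Pi_L$. By symmetry, let the next message $M$ be sent from $L$. It is a function of $(Z,T)$. So the law of $Z'$ given $(Z,T,M)$ is its law given $(Z,T)$, which depends only on $T$. The lemma follows by induction.
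\end{proof}

\begin{lemma}[Cut and paste]\label{lem:paste}
Let $\nu_+,\nu_-$ be laws for the inputs of $L$, and let $\nu'_+,\nu'_-$ be laws for the inputs of $V\setminus L$. Let $T_{ab}$ be the law of $\Pi_L$ under $\nu_a\otimes\nu'_b$. Then $H(T_{++},T_{--})=H(T_{+-},T_{-+})$.
\end{lemma}
\begin{proof}
Draw the signs $a,b$ independently and uniformly. By Lemma~\ref{lem:cut} and Bayes' rule, $T_{ab}$ has density $t_{ab}=4\Pr[a\mid\Pi_L]\Pr[b\mid\Pi_L]$ with respect to the overall law of $\Pi_L$. Hence $t_{++}t_{--}=t_{+-}t_{-+}$.
\end{proof}

\section{The Algorithm}\label{sec:alg}

Let $\mathcal C=\{f_1,\dots,f_d\}$, and let $\ell_v\in\{0,1\}^d$ record which hypotheses mislabel the example of user $v$. Before the protocol starts, choose a probability vector $w$ on $U$ that minimizes $\norm w^2+\lambda\tau(w)$, and let $y$ be an optimal solution of~\eqref{eq:P} for this $w$. Put $\sigma^2=2\lambda\ln(2/\delta)$.

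\begin{enumerate}
\item Each party $i$ computes $Y_i=w_i\ell_i+\mathcal N(0,\sigma^2y_iI_d)$, omitting the first term if $i\notin U$.
\item Party $i$ splits $Y_i\bmod 3$ into $|V|$ shares in $(\R/3\mathbb Z)^d$, uniformly at random subject to their sum. It sends one share to each party, including itself.
\item Each party broadcasts the sum of the shares it has received.
\item Let $\widehat\ell\in[-1,2)^d$ represent the sum of the broadcasts. The output is a hypothesis $f_j$ that minimizes $\widehat\ell(j)$.
\end{enumerate}

The vector $y$ places enough noise inside every trust set. The weights $w$ reduce the influence of users who are expensive to protect.

\section{The Analysis}\label{sec:analysis}

We first identify the value of the program that defines $w$.

\begin{lemma}\label{lem:dual}
$\min_w\big(\norm w^2+\lambda\tau(w)\big)=1/N(\F)$.
\end{lemma}
\begin{proof}
By~\eqref{eq:D}, the left side is $\min_w\max_z\sum_v(1+\lambda z_v)w_v^2$. The objective is convex in $w$ and affine in $z$, and both domains are compact and convex, so we may exchange the minimum and the maximum. For fixed $z$, Cauchy--Schwarz shows that the minimum over $w$ is $\big(\sum_v(1+\lambda z_v)^{-1}\big)^{-1}$.
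\end{proof}

\begin{lemma}\label{lem:sum}
For every nonempty $F\subseteq V$, the view of $V\setminus F$ in steps (2) and (3) can be simulated from its own data and $\sum_{i\in F}Y_i\bmod 3$.
\end{lemma}
\begin{proof}
Each party in $F$ keeps at least one share inside $F$, so the shares that leave $F$ are independent and uniform. Given these and the shares that enter $F$, the broadcasts of $F$ are uniform subject to their sum. That sum is $\sum_{i\in F}Y_i$, plus the entering shares, minus the leaving shares.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $F\in\F_v$. Changing the example of $v$ moves the mean of $\sum_{i\in F}Y_i$ by at most $w_v\sqrt d$. The noise in each coordinate has variance
\[
\sigma^2\sum_{i\in F}y_i\ge 2dw_v^2\ln(2/\delta)/\eps^2 .
\]
Privacy follows from the Gaussian mechanism and Lemma~\ref{lem:sum}.

The $j$th coordinate of $\sum_{i\in V}Y_i$ has mean $\err_P(f_j)$. By Hoeffding's lemma and Lemma~\ref{lem:dual}, it is sub-Gaussian with variance proxy
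\[
\tfrac14\norm w^2+\sigma^2\tau(w)\le 2\ln(2/\delta)/N(\F).
\]
So with probability at least $9/10$, all $d$ coordinates are within $r=2\sqrt{\ln(20d)\ln(2/\delta)/N(\F)}$ of their means. If $r<1$, then on this event $\widehat\ell=\sum_iY_i$ and the excess error is at most $2r$. If $r\ge1$, the bound $2r$ is trivial.
\end{proof}

\section{Lower Bounds}\label{sec:lb}

This section assumes Theorem~\ref{thm:meta}. To apply it, we must find a cut and a random packing for most markings.

\subsection{Lower Bound via Rounding the Dual}

\begin{lemma}\label{lem:round}
Under the assumptions of Theorem~\ref{thm:graph}, let $z$ be a fractional packing of $(G,g)$. Then $(G,h)$ is $q$-separable with $q_v=\eta z_v/32$.
\end{lemma}
\begin{proof}
We first choose the cut. Draw a random marking, put $A$ inside $L$ and $B$ outside, and place every other party by a fair coin. Overall, $L$ is a uniformly random subset of $V$.

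Call a pair $(v,F)$ of $(G,g)$ \emph{balanced} if $h_v=0$, or if $F\setminus\{v\}$ has at least $(1-\eta)g_v/2$ members on each side of the cut. By Hoeffding's inequality, a pair is unbalanced with probability at most $1/(4n)$, since $2e^{-\eta^2g_v/2}\le1/(4n)$ when $h_v>0$. By Markov's inequality, the unbalanced pairs of a given user $v$ have total weight more than $z_v/2$ with probability at most $1/(2n)$. So with probability at least $1/2$, every user $v$ has weight at least $z_v/2$ on balanced pairs. It suffices to construct the random packing for such a cut.

Each user $v$ independently \emph{claims} at most one set, choosing $F$ with probability $\eta z_{v,F}/4$. Suppose $v$ claims $F$. A member of $F$ is \emph{contested} if it also lies in a set claimed by another user. Put $v$ in $I$ if
\begin{itemize}
\item $(v,F)$ is balanced,
\item $v$ is not contested, and
\item at most $\eta g_v/2$ members of $F\setminus\{v\}$ are contested.
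\end{itemize}
If $v\in I$ and $h_v>0$, then $F\setminus\{v\}$ has at least $(\frac12-\eta)g_v\ge h_v$ uncontested members on the side of $v$. Let $F_v$ consist of $v$ and $h_v$ of them. If $h_v=0$, let $F_v=\{v\}$. Each $F_v$ lies within the claim of $v$ and avoids all other claims. So these sets form a packing of $(G,h)$ that respects $L$.

Condition on $v$ claiming a balanced $F$. By the constraints of~\eqref{eq:D}, each member of $F$ is contested with probability at most $\eta/4$. The second condition therefore fails with probability at most $1/8$, and by Markov's inequality the third fails with probability at most $1/2$. Hence $\Pr[v\in I]\ge\frac\eta4\cdot\frac{z_v}2\cdot\frac14$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:graph}]
Apply Lemma~\ref{lem:round} to a fractional packing that attains $N(G,g)$. Then $\sum_v(1+\lambda q_v)^{-1}\le(32/\eta)N(G,g)$, and Theorem~\ref{thm:meta} gives the claim.
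\end{proof}

\subsection{Instances with Optimal Error}\label{sec:instances}

We use one observation for all the upper bounds. Suppose every trust set contains $s$ members of a fixed set $W\subseteq V$. Adding the constraints of~\eqref{eq:D} over $W$ gives $\sum_vz_v\le|W|/s$. By convexity,
\begin{equation}\label{eq:count}
\frac1{N(\F)}\le\frac1n+\frac{\lambda|W|}{sn^2}.
\end{equation}

\subsubsection{Complete graphs}

\begin{proof}[Proof of Corollary~\ref{cor:threshold}]
Here $V=U$, and $\F_v$ consists of all sets of size $s=n-t\le\lfloor n/2\rfloor$ that contain $v$. The upper bound follows from Theorem~\ref{thm:upper} and~\eqref{eq:count} with $W=V$.

By Markov's inequality, $|A|,|B|\le n/2$ with probability at least $4/5$. In that case, extend $A$ to a set $L$ of size $\lfloor n/2\rfloor$ that avoids $B$. Each side has some size $n'\ge s$. Choose $\lfloor n'/s\rfloor$ of its users uniformly at random, and complete them to disjoint sets of size $s$ within that side. Each user is chosen with probability $\lfloor n'/s\rfloor/n'\ge1/(2s)$. Now apply Theorem~\ref{thm:meta} with $q_v=1/(2s)$.
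\end{proof}

\subsubsection{Complete bipartite graphs}

\begin{proof}[Proof of Corollary~\ref{cor:servers}]
A trust set of $v$ consists of $v$ and any $s=k-t$ servers. The upper bound follows from Theorem~\ref{thm:upper} and~\eqref{eq:count}, with $W$ the set of servers.

Let $L$ consist of $A$ and $\lfloor k/2\rfloor$ servers. Each side contains $b=\lfloor k/(2s)\rfloor\ge k/(4s)$ disjoint groups of $s$ servers. Assign distinct groups in $L$ to $\min\{b,|A|\}$ uniformly random users of $A$, and do the same for $B$ on the other side. Since $b\le n$, each marked user is chosen with probability at least $b/n$. Apply Theorem~\ref{thm:meta} with $q_v=k/(4sn)$.

For the last claim, a trust set consists of $s$ servers and $\lfloor n/2\rfloor$ users including $v$. Split the users evenly as in the previous proof, and split the servers evenly. Every user then has a trust set on its own side. A packing consisting of one uniformly random user gives $q_v=1/n$.
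\end{proof}

\subsubsection{Regular graphs}

\begin{corollary}
Fix $\eta\in(0,1/4]$. Let $G$ be a $D$-regular graph on $V=U$ with $D\ge2\eta^{-2}\ln(8n)$, and let $h_v=h\le(\frac12-\eta)D$ for all $v$. Then
\[
\alpha^*(G,h)=\widetilde\Theta\Big(\min\Big\{1,\ \frac1{\sqrt n}+\frac1\eps\sqrt{\frac d{n(h+1)}}\Big\}\Big).
\]
\end{corollary}
\begin{proof}
For the upper bound, use~\eqref{eq:count} with $W=V$ and $s=h+1$. For the lower bound, let
\[
g=\big\lceil\max\{h/(\tfrac12-\eta),\ 2\eta^{-2}\ln(8n)\}\big\rceil .
\]
Then $g\le D$ and $g=O(h+\log n)$. In $(G,g)$, let each user spread weight $1/(g+1)$ evenly over its trust sets. Each party is covered by weight $\frac1{g+1}(1+D\cdot\frac gD)=1$. So $N(G,g)\le n/(1+\lambda/(g+1))$, and Theorem~\ref{thm:graph} applies.
\end{proof}

\section{Proof of the Main Lower Bound (Theorem~\ref{thm:meta})}\label{sec:meta}

We bound the Fisher information in the messages across a cut from two sides. Accuracy forces it to be large, and packings force it to be small.

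\subsection{From Learning to Fisher Information}

Let $m=\lfloor d/2\rfloor$, so that $2m\le d\le3m$, and let $p=1/20$. The domain is $\{\pm1\}^m\cup\{\bot\}$. The class $\mathcal C$ consists of the $2m$ functions $x\mapsto\pm x(j)$, all extended by the value $+1$ at $\bot$.

For $\theta\in\R^m$, define the product distribution
\[
\mu_\theta(x)=\prod_{j=1}^m\frac{e^{\theta_jx(j)}}{2\cosh\theta_j}
\]
on $\{\pm1\}^m$. Its $j$th coordinate has mean $\tanh\theta_j$. Fix $R>0$, and let $\theta^{j,\pm}$ be $\theta$ with its $j$th coordinate replaced by $\pm R$. Let $P^+_{\theta,j}$ be the distribution that outputs
\begin{itemize}
\item $(x,+1)$ with $x\sim\mu_{\theta^{j,+}}$, with probability $p$;
\item $(x,-1)$ with $x\sim\mu_{\theta^{j,-}}$, with probability $p$;
\item $(\bot,+1)$ otherwise.
\end{itemize}
Define $P^-_{\theta,j}$ by exchanging $\theta^{j,+}$ and $\theta^{j,-}$. Under either distribution, the best hypothesis in $\mathcal C$ has error $p(1-\tanh R)$. Away from $\bot$, the two distributions differ only by a flip of the label. Therefore every classifier $f$ satisfies
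\begin{equation}\label{eq:flip}
\err_{P^+_{\theta,j}}(f)+\err_{P^-_{\theta,j}}(f)\ge2p .
\end{equation}
Call a protocol \emph{$R$-accurate} if, on each $P^\pm_{\theta,j}$ with $\theta\in[-R,R]^m$, it outputs a classifier of error less than $p$ with probability at least $7/8$.

We also run the protocol on inputs for which the labels are unrelated to the features. Given $A$, $B$, $L$ and $\theta$, the \emph{diagonal experiment} draws independent $X_v\sim\mu_\theta$ for $v\in A\cup B$. Users in $A$ hold $(X_v,+1)$, users in $B$ hold $(X_v,-1)$, and the others hold $(\bot,+1)$. In this experiment, define
\[
\bar X_v=X_v-\E X_v,\qquad \xi_v=\E[\bar X_v\mid\Pi_L],\qquad J(\theta)=\E\Big\Vert\sum_{v\in A\cup B}\xi_v\Big\Vert^2 .
\]

\begin{lemma}\label{lem:large}
Suppose that $\F$ is $q$-separable and the protocol is $R$-accurate. For each good marking, fix a cut $L$ as in Definition~\ref{def:sep}. Then $J(\theta)\ge m/(4R^2)$ for some good marking and some $\theta$.
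\end{lemma}
\begin{proof}
When sampling from $P^\pm_{\theta,j}$, let $A$ and $B$ be the users who draw from the first and the second component. This is a random marking, whatever $\theta$, $j$ and the sign are. Let $e^\pm_{\theta,j}(A,B)$ be the probability, given the marking, that the output has error at least $p$ under $P^\pm_{\theta,j}$.

Take $\theta\in[-R,R]^m$ and $j\in\{1,\dots,m\}$ uniformly at random. The mean of $e^+_{\theta,j}+e^-_{\theta,j}$ over $\theta$, $j$ and the marking is at most $1/4$. Good markings have probability at least $1/2$, so one of them satisfies
\[
\E_{\theta,j}\big[e^+_{\theta,j}+e^-_{\theta,j}\big]\le\tfrac12 .
\]
Fix this marking and its cut $L$.

Let $T_{ab}$ be the law of $\Pi_L$ when $A$ draws its features from $\mu_{\theta^{j,a}}$ and $B$ draws them from $\mu_{\theta^{j,b}}$. Then $T_{+-}$ arises from $P^+_{\theta,j}$ and $T_{-+}$ arises from $P^-_{\theta,j}$. The output is a function of $\Pi_L$, and by~\eqref{eq:flip} no output has error less than $p$ under both. So these two laws have total variation distance at least $1-e^+_{\theta,j}-e^-_{\theta,j}$. Since $L$ separates $A$ from $B$, Lemma~\ref{lem:paste} and Jensen's inequality give
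\begin{equation}\label{eq:far}
\E_{\theta,j}H^2(T_{++},T_{--})=\E_{\theta,j}H^2(T_{+-},T_{-+})\ge\tfrac14 .
\end{equation}

The laws $T_{++}$ and $T_{--}$ come from diagonal experiments. Let $K_x$ be the law of $\Pi_L$ on the features $x=(x_v)_{v\in A\cup B}$, and let $k_x$ be its density with respect to the finite measure $\sum_xK_x$. In the diagonal experiment, $\Pi_L$ has density $\rho_\theta=\sum_xk_x\prod_v\mu_\theta(x_v)$, which is positive almost everywhere and smooth in $\theta$. As $\partial_j\ln\mu_\theta(x_v)=x_v(j)-\tanh\theta_j$, Bayes' rule gives
\[
\partial_j\rho_\theta=\rho_\theta\sum_v\xi_v(j).
\]
Put $J_j(\theta)=\E\big(\sum_v\xi_v(j)\big)^2$. Then $\int(\partial_j\sqrt{\rho_\theta})^2=J_j(\theta)/4$, and $\sum_jJ_j=J$. Integrating along the $j$th coordinate and applying Cauchy--Schwarz,
\[
H^2(T_{++},T_{--})\le2R\int_{-R}^R\frac{J_j(\theta)}4\,d\theta_j=R^2\,\E_{\theta_j}J_j(\theta).
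\]
Together with~\eqref{eq:far}, this gives $\E_\theta J(\theta)\ge m/(4R^2)$.
\end{proof}

\subsection{From Packings to Fisher Information}

We start with a single user.

\begin{lemma}\label{lem:one}
Let $X\sim\mu_\theta$ and $\bar X=X-\E X$. Let $W$ be the result of a randomized map applied to $X$ that is $(\eps,\delta)$-differentially private for every pair of values of $X$. If $\delta\le\eps^2/d$, then $\E\norm{\E[\bar X\mid W]}^2\le12\eps^2$.
\end{lemma}
\begin{proof}
Let $r_x$ be the density of the law of $W$ given $X=x$ with respect to the law of $W$. The privacy inequalities are preserved by averaging, so they hold between these two laws in both directions. Hence
\[
\E(r_x(W)-e^\eps)_+\le\delta\qquad\text{and}\qquad\E(e^{-\eps}-r_x(W))_+\le\delta .
\]
Clipping $r_x$ to $[e^{-\eps},e^\eps]$, we can write $r_x=1+c_x+e_x$ with $|c_x|\le2\eps$ and $\E|e_x(W)|\le2\delta$.

Let $\zeta=\E[\bar X\mid W]$ and $\bar x=x-\E X$. By Bayes' rule,
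\[
\zeta=\sum_x\mu_\theta(x)\big(c_x(W)+e_x(W)\big)\bar x .
\]
The covariance of $X$ is at most the identity, so Cauchy--Schwarz gives $\norm{\sum_x\mu_\theta(x)c_x\bar x}\le2\eps$. All coordinates of $\zeta$ and $\bar x$ lie in $[-2,2]$, so $|\langle\zeta,\bar x\rangle|\le4m$. Taking the inner product of the display with $\zeta$,
\[
\E\norm\zeta^2\le2\eps\E\norm\zeta+8\delta m\le\tfrac12\E\norm\zeta^2+2\eps^2+8\delta m .
\]
Thus $\E\norm\zeta^2\le4\eps^2+16\delta m\le12\eps^2$.
\end{proof}

For users with disjoint trust sets, the leaked information is orthogonal.

\begin{lemma}\label{lem:orth}
Suppose the protocol is private on $\F$. In the diagonal experiment, let $I\subseteq A\cup B$ be a packing that respects $L$. Then for all real numbers $(a_v)_{v\in I}$,
\[
\E\Big\Vert\sum_{v\in I}a_v\xi_v\Big\Vert^2\le12\eps^2\sum_{v\in I}a_v^2 .
\]
\end{lemma}
\begin{proof}
For $v\in I$, let $W_v$ consist of the view of $V\setminus F_v$ and the inputs of all users other than $v$. Put $\zeta_v=\E[\bar X_v\mid W_v]$. The other inputs are independent of $X_v$. Conditioning on them and applying Lemma~\ref{lem:one} gives $\E\norm{\zeta_v}^2\le12\eps^2$.

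The variable $W_v$ is equivalent to three things: the list $\Pi_{F_v}$, the inputs of $F_v\setminus\{v\}$, and the inputs and coins of $V\setminus F_v$. By Lemma~\ref{lem:cut}, the third is independent of $X_v$ given the first two. So $\zeta_v$ is a function of the view of $F_v$.

Now let $u,v\in I$ be distinct. Since $F_u\subseteq V\setminus F_v$, the variable $\zeta_u$ is a function of $W_v$. Also, $\bar X_v$ is a function of $W_u$. Therefore
\[
\E\langle\zeta_u,\zeta_v\rangle=\E\langle\zeta_u,\bar X_v\rangle=\E\langle\bar X_u,\bar X_v\rangle=0 .
\]

Finally, $F_v$ lies on one side of the cut, so every message across the cut has an endpoint outside $F_v$. Hence $\Pi_L$ is a function of $W_v$, and $\xi_v=\E[\zeta_v\mid\Pi_L]$. By Jensen's inequality,
\[
\E\Big\Vert\sum_va_v\xi_v\Big\Vert^2\le\E\Big\Vert\sum_va_v\zeta_v\Big\Vert^2=\sum_va_v^2\,\E\norm{\zeta_v}^2 .\qedhere
\]
\end{proof}

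\begin{lemma}\label{lem:main}
If $\F$ is $q$-separable and some $R$-accurate protocol is private on $\F$, then
\[
S:=\sum_{v\in U}\frac1{1+\lambda q_v}\ge\frac1{576R^2}.
\]
\end{lemma}
\begin{proof}
Take the marking, the cut and the parameter $\theta$ from Lemma~\ref{lem:large}. Let $I$ be the corresponding random packing, and let $\pi_v=\Pr[v\in I]\ge q_v$. Split $A\cup B$ into $U_0=\{v:\lambda q_v\le1\}$ and its complement $U_1$.

By Jensen's inequality and independence,
\[
\E\Big\Vert\sum_{v\in U_0}\xi_v\Big\Vert^2\le\E\Big\Vert\sum_{v\in U_0}\bar X_v\Big\Vert^2\le m|U_0| .
\]
For $U_1$, write $\sum_{v\in U_1}\xi_v=\E_I\sum_{v\in I\cap U_1}\xi_v/\pi_v$. Jensen's inequality and Lemma~\ref{lem:orth} give
\[
\E\Big\Vert\sum_{v\in U_1}\xi_v\Big\Vert^2\le12\eps^2\,\E_I\sum_{v\in I\cap U_1}\frac1{\pi_v^2}=12\eps^2\sum_{v\in U_1}\frac1{\pi_v}\le36m\sum_{v\in U_1}\frac1{\lambda q_v},
\]
where we used $\eps^2=d/\lambda\le3m/\lambda$. Since $\min\{1,1/x\}\le2/(1+x)$ for $x\ge0$,
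\[
\frac m{4R^2}\le J(\theta)\le2m|U_0|+72m\sum_{v\in U_1}\frac1{\lambda q_v}\le144mS .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:meta}]
Suppose a private protocol learns $\mathcal C$ with excess error $\alpha\in(0,1/80]$. Choose $R$ with $\tanh R=40\alpha$. As $40\alpha\le1/2$, we have $R\le50\alpha$. Under each $P^\pm_{\theta,j}$ the best hypothesis has error $p-2\alpha$, so the protocol is $R$-accurate. Lemma~\ref{lem:main} gives $50\alpha\ge R\ge1/(24\sqrt S)$.
\end{proof}

\section{Realizable Data and Shufflers}\label{sec:ext}

The exponential gap remains when some hypothesis is promised to be perfect.

\begin{corollary}
Suppose any $t\ge n/2$ of the $n$ users may be corrupted, with $t<n$. Suppose a private protocol outputs a classifier of error at most $1/25$, with probability at least $9/10$, whenever some hypothesis in the class $\mathcal C$ of Section~\ref{sec:meta} has error zero. Then
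\[
n(n-t)\ge\frac{d}{288\,\eps^2\ln^2(40n)} .
\]
\end{corollary}
\begin{proof}
Let $R=\frac12\ln(40n)$. Modify $P^\pm_{\theta,j}$ by overwriting $x(j)$ with $\pm$ the label whenever $x\ne\bot$. The result is realizable. An example is changed with probability $2p/(1+e^{2R})\le1/(400n)$. So on $P^\pm_{\theta,j}$ the output has error at most $\frac1{25}+\frac1{400}<p$ with probability at least $\frac9{10}-\frac1{400}>\frac78$. Thus the protocol is $R$-accurate.

By Section~\ref{sec:instances} we may take $q_v=1/(2(n-t))$, which gives $S\le2n(n-t)/\lambda$. The claim now follows from Lemma~\ref{lem:main}.
\end{proof}

Next, give the users access to a trusted \emph{shuffler}. In each round it accepts a bounded number of messages over a finite alphabet from every user, and it publishes their multiset.

\begin{corollary}
The lower bound of Corollary~\ref{cor:threshold} holds for protocols that use a shuffler in any finite number of rounds.
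\end{corollary}
\begin{proof}
The published multiset is the sum of the users' histograms. Replace each call to the shuffler by steps (2) and (3) of Section~\ref{sec:alg}, applied to these histograms modulo a sufficiently large integer. The proof of Lemma~\ref{lem:sum} applies to this group as well. It shows that a coalition can simulate the new messages from its own histograms and the published multiset. Simulating call by call, we obtain a private protocol without a shuffler that has the same output distribution.
\end{proof}

\section{Conclusion and Future Work}

Without an honest majority, the best information-theoretic method for learning a worst-case class of $d$ hypotheses is, up to logarithms, to estimate all $d$ error rates by one noisy secure sum. We proved this for threshold adversaries, for multi-server protocols, and for regular trust graphs of at least logarithmic degree. Several questions remain.

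\begin{itemize}
\item Theorem~\ref{thm:graph} compares $h_v$ with roughly $2h_v$ and needs logarithmic degrees. Which parameter determines the error on every robust trust graph?
\item Can parities be learned from polynomially many examples without an honest majority? Our argument needs many hypotheses whose error rates can be varied independently, so it does not apply.
\item What happens when each user holds several examples? A user may then hold both labels, and the cut used in Section~\ref{sec:meta} need not exist.
\end{itemize}

\end{document}
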